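\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{palatino}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\SDR}{S\textsuperscript{2}D\textsuperscript{2}R}

\title{An Elementary Proof of the Uniform Error Bound for\\ Distance-based Dimension Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

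\begin{abstract}
This paper gives a short proof of the non-asymptotic error bound of Ni, Yu, Ko and Huo for \textit{distance covariance} (dCov), which holds uniformly over all one-dimensional projections and does not depend on the dimensions.
The proof replaces each centered summand by a random linear function, using only convexity and the identity $|t|=\max(t,-t)$, and then expands one even moment.
Compared with existing arguments, it needs no Gaussian comparison, contraction theorem, bounded differences inequality, or covering of the sphere.
It also gives smaller constants and a moment bound for unbounded data.
\end{abstract}

\section{Introduction}
This paper revisits the main theoretical guarantee for \textit{Sequential and Simultaneous Distance-based Dimension Reduction} (\SDR), a method of \citet{ni2019}.
For random vectors $X\in\R^p$ and $Y\in\R^q$, the method optimizes over unit vectors $u$ an estimate $\Omega_N(\mathbf{X}u,\mathbf{Y})$ of the squared distance covariance $\mathcal{V}^2(u^TX,Y)$, computed from $N$ observations.
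Since the chosen direction depends on the data, the relevant error is
\begin{equation}
\label{eq:Delta}
\Delta_N:=\sup_{\|u\|=1}\left|\Omega_N(\mathbf{X}u,\mathbf{Y})-\mathcal{V}^2(u^TX,Y)\right|.
\end{equation}
Theorem 3.3 of \citet{ni2019}, on which their convergence analysis rests, provides absolute constants $C_1,C_2$ such that, if $\|X\|,\|Y\|\le b$ and $\sigma\in(0,1)$, then with probability at least $1-\sigma$,
\begin{equation}
\label{eq:target}
\Delta_N\le C_1bN^{-1/2}\sqrt{\E\|X\|^2}+C_2b^2N^{-1/2}\sqrt{\ln(1/\sigma)}.
\end{equation}

The difficulty in \eqref{eq:target} is that $p$ must not appear on the right.
If the error were linear in $u$, its supremum would be a Euclidean norm, whose even moments can simply be expanded.
We show that the summands of the error may be replaced by linear functions, one at a time, at the total cost of doubling them.

\subsection{Existing Bounds for Nonlinear Statistics}
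\citet{ni2019} deduce \eqref{eq:target} from a general inequality of \citet{maurer2019}.
That inequality is proved by a nonlinear symmetrization, which controls second-order differences of the statistic, followed by Slepian's lemma and the bounded differences inequality \citep{mcdiarmid1989}.
To apply it, one estimates two seminorms of the kernel and a Gaussian complexity, and passes from finite nets to the sphere.
Starting from the same line of work, \citet{ni2024} develop a uniform inequality for two-sample statistics, with dCov as a special case.

\subsection{Existing Bounds for $U$-processes}
\label{sec:classical}
A more economical route is classical.
Following \citet{hoeffding1963}, one writes a $U$-statistic as an average of means over disjoint blocks.
One then applies symmetrization, the contraction principle \citep[Theorem 4.12]{ledoux1991}, and the bounded differences inequality.
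\citet{clemencon2008} use these tools for ranking, and \citet{greenfeld2020} obtain a uniform bound for the Hilbert--Schmidt independence criterion by a related reduction to Rademacher complexity.
This route adapts to \eqref{eq:target}.
It is the simplest earlier approach that we know, and the closest to ours; Section \ref{sec:review} compares the two.

\subsection{Summary of main contributions}
\begin{enumerate}
\item We prove \eqref{eq:target} from the definitions. The inequalities used without proof are those of Jensen, Markov, Minkowski and Cauchy--Schwarz, and the arithmetic--geometric mean (AM--GM) inequality.
\item We obtain $C_1=85$ and $C_2=150$, with the sum in \eqref{eq:target} replaced by a maximum (Theorem \ref{thm:main}). The estimates in the appendix of \citet{ni2019} lead to the coefficients $1560\sqrt{\pi}\approx2765$ and $312$.
\item The same proof gives the dimension-free rate $N^{-1/2}$ when $X$ and $Y$ have only second moments (Proposition \ref{prop:moment}).
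\end{enumerate}

Section \ref{sec:meth} presents the ingredients, and Section \ref{sec:theo} states the error bound and its consequences for thresholding.
Section \ref{sec:conc} concludes.
All proofs are in the appendix.

\subsection{Notations}
\begin{itemize}
\item \textbf{Sphere:} $\|\cdot\|$ is the Euclidean norm and $S^{p-1}$ is the unit sphere of $\R^p$. Every supremum is over $u\in S^{p-1}$. All functions of $u$ below are continuous, so their suprema are measurable.
\item \textbf{Sample:} $(X_i,Y_i)$, $i=1,\dots,N$, are independent copies of $(X,Y)$, with $N\ge4$. They form the rows of $\mathbf{X}$ and $\mathbf{Y}$.
\item \textbf{Distances:} $a_{ij}=|u^T(X_i-X_j)|$ and $d_{ij}=\|Y_i-Y_j\|$.
\item \textbf{Random functions:} For a random function $f$, we write $\E f$ for the function $u\mapsto\E f(u)$.
\item \textbf{Random signs:} $\varepsilon,\varepsilon_1,\varepsilon_2,\dots$ are uniform on $\{-1,1\}$, independent of each other and of all other variables.
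\end{itemize}

\section{Methodology}
\label{sec:meth}
Section \ref{sec:kernel} isolates the dependence of the estimator on $u$.
Section \ref{sec:replace} bounds independent sums of the resulting functions, and Section \ref{sec:review} relates the argument to earlier ones.

\subsection{A Kernel with One Absolute Value}
\label{sec:kernel}
We begin with the two quantities in \eqref{eq:Delta}.

\begin{definition}[\citealp{szekely2009,huo2016}]
\label{def:dcov}
For $X$ and $Y$ with finite second moments,
\[
\mathcal{V}^2(u^TX,Y)=\E[a_{12}d_{12}]-2\,\E[a_{12}d_{13}]+\E[a_{12}]\,\E[d_{12}],
\]
and, with all indices running from $1$ to $N$,
\[
\Omega_N(\mathbf{X}u,\mathbf{Y})=\frac{\sum_{i,j}a_{ij}d_{ij}}{N(N-3)}
+\frac{\sum_{i,j}a_{ij}\sum_{r,s}d_{rs}}{N(N-1)(N-2)(N-3)}
-\frac{2\sum_{i,j,r}a_{ij}d_{ir}}{N(N-2)(N-3)}.
\]
\end{definition}

The estimator is known to be a $U$-statistic of order four \citep{huo2016}.
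We leave its kernel unsymmetrized, so that $u$ appears only once.

\begin{lemma}[Kernel]
\label{lem:kernel}
The estimator $\Omega_N(\mathbf{X}u,\mathbf{Y})$ is the average, over ordered quadruples of distinct indices, of
\[
f_{ijrs}(u):=(d_{ij}-d_{ir}-d_{js}+d_{rs})\,|u^T(X_i-X_j)|.
\]
Moreover, $\E f_{ijrs}(u)=\mathcal{V}^2(u^TX,Y)$.
\end{lemma}

The verification is in Appendix \ref{app:kernel}.

\subsection{Replacement by Linear Functions}
\label{sec:replace}
Fix an integer $k\ge1$. For a continuous function $g$ on the sphere, put
\[
\Psi(g):=\Big(\sup_u g(u)\Big)_+^{2k},\qquad\text{where } t_+=\max(t,0).
\]
Let $(W,D)$ be a random pair in $\R\times\R^p$, and define
\begin{equation}
\label{eq:setting}
f(u):=W|u^TD|,\qquad V:=WD,\qquad \ell(u):=u^TV.
\end{equation}
We assume that $\E\|V\|^{2k}<\infty$. The weight $W$ may have either sign and may depend on $D$.
The next lemma is the central step.

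\begin{lemma}[Replacement]
\label{lem:replace}
For every fixed continuous function $F$ on $S^{p-1}$,
\[
\E\,\Psi(F+f-\E f)\le\E\,\Psi(F+2\varepsilon\ell).
\]
\end{lemma}

Once every term of an independent sum has been replaced, the supremum is a Euclidean norm. Expanding its $2k$th power gives the following bound.

\begin{lemma}[Independent sums]
\label{lem:sum}
If $f_1,\dots,f_m$ are independent copies of $f$, then
\[
\E\sup_u\Big|\frac1m\sum_{j=1}^m f_j(u)-\E f(u)\Big|^{2k}\le2\Big(\frac{4k}{m}\Big)^k\,\E\|V\|^{2k}.
\]
\end{lemma}

The two lemmas are proved in Appendices \ref{app:replace} and \ref{app:sum}.

\subsection{Relationship with the Classical Argument}
\label{sec:review}
Several ideas here are borrowed.
The blocking is Hoeffding's.
Changing one summand at a time is Lindeberg's device, and the contraction principle is also proved in that way.
The count of pairings in Lemma \ref{lem:sum} is the usual proof of Khintchine's inequality for even moments.
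The bound on $W$ in Appendix \ref{app:main} appears in \citet[(3.5)--(3.6)]{janson2019}, who follows \citet{lyons2013}.
Finally, the conclusion of Lemma \ref{lem:replace} is what symmetrization and contraction would give, and we do not claim it as a new inequality.
The gain over the route of Section \ref{sec:classical} lies in the proof.
\begin{enumerate}
\item Symmetrization and contraction become a single step, with no second sample. Convexity produces the pair $\{f,-f\}$, and this pair is already $\{\max(\ell,-\ell),\min(\ell,-\ell)\}$.
\item No argument about Lipschitz maps is needed. We use only that a supremum commutes with a maximum and is monotone. This works for every $k$, whereas the classical proof of contraction for higher moments goes through a case analysis.
\item There is no separate concentration step, and hence no martingale or exponential moment estimate. One moment bound gives the first term of \eqref{eq:target} when $k=1$, and the second when $k$ is of order $\ln(1/\sigma)$.
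\end{enumerate}
The classical tools apply to more general kernels. Our argument uses the special form \eqref{eq:setting}.

\section{Convergence Analysis}
\label{sec:theo}
Section \ref{sec:uniform} contains the main theorem. Section \ref{sec:rate} derives from it the error probabilities for the threshold used in \SDR.

\subsection{Uniform Error Bound}
\label{sec:uniform}
Splitting the sample into blocks of four transfers Lemma \ref{lem:sum} to the estimator.

\begin{proposition}[Moment bound]
\label{prop:moment}
Let $k\ge1$ be an integer such that $\E\|X\|^{2k}$ and $\E\|Y\|^{2k}$ are finite. Then
\[
\E\Delta_N^{2k}\le2\Big(\frac{1792\,k}{N}\Big)^k\,\E\|X\|^{2k}\,\E\|Y\|^{2k}.
\]
\end{proposition}

For a Gaussian tail, we impose the same boundedness as \citet{ni2019}.

\begin{assumption}[Boundedness]
\label{assum:b}
There is a constant $b>0$ with $\|X\|\le b$ and $\|Y\|\le b$ almost surely.
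\end{assumption}

\begin{theorem}[Uniform error bound]
\label{thm:main}
Let $C_1=85$ and $C_2=150$. Under Assumption \ref{assum:b}, for every $N\ge4$ and $\sigma\in(0,1)$, with probability at least $1-\sigma$,
\[
\Delta_N\le N^{-1/2}\max\Big\{C_1b\sqrt{\E\|X\|^2},\ C_2b^2\sqrt{\ln(1/\sigma)}\Big\}.
\]
In particular, \eqref{eq:target} holds. The same statement is true with the roles of $X$ and $Y$ exchanged.
\end{theorem}

Both results are proved in Appendix \ref{app:main}.
The original theorem also assumes that the directions independent of $Y$ (resp., $X$) form a linear subspace. That assumption is not needed here.

\subsection{Non-asymptotic Rates for Thresholding}
\label{sec:rate}
Let $\mathcal{I}_X$ be the set of $u\in\R^p$ for which $u^TX$ is independent of $Y$.
The target subspace of \SDR{} is $\mathcal{S}_X=\mathcal{I}_X^\perp$, and the method distinguishes the two sets by comparing $\Omega_N$ with a threshold $\delta>0$.
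Write $t_N:=C_1b\sqrt{\E\|X\|^2/N}$.

\begin{corollary}
\label{cor:threshold}
Under Assumption \ref{assum:b}, the following hold, as do their analogues for $Y$.
\begin{enumerate}
\item[(i)] If $\delta\ge t_N$, then with probability at least $1-\exp\big(-N\delta^2/(C_2^2b^4)\big)$, every unit vector $v\in\mathcal{I}_X$ satisfies $\Omega_N(\mathbf{X}v,\mathbf{Y})\le\delta$.
\item[(ii)] Suppose $\mathcal{S}_X\ne\{0\}$, and let $\gamma$ be the minimum of $\mathcal{V}^2(u^TX,Y)$ over unit vectors $u\in\mathcal{S}_X$. Let $C_3>0$ and $\kappa\in[0,1/2)$ satisfy $t_N\le C_3N^{-\kappa}<\gamma/2$. Then with probability at least $1-\exp\big(-C_3^2N^{1-2\kappa}/(C_2^2b^4)\big)$,
\[
\Omega_N(\mathbf{X}v,\mathbf{Y})<\gamma/2<\Omega_N(\mathbf{X}u,\mathbf{Y})\quad\text{for all unit vectors } v\in\mathcal{I}_X,\ u\in\mathcal{S}_X.
\]
\end{enumerate}
\end{corollary}

The proof is in Appendix \ref{app:threshold}.
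Part (i) recovers Theorem 3.8 of \citet{ni2019}, and part (ii) recovers their Corollary 3.10 and Theorem 3.11, with all unit directions in place of finite sets.
The condition $\delta\ge t_N$ is implicit in their proof of Theorem 3.8.
Their sample size condition is equivalent to $2t_N\le C_3N^{-\kappa}$. It is stated in Corollary 3.10, but for Theorem 3.11 it appears only in the proof.
Some such condition is necessary, as the next example shows.

\begin{example}[Small samples]
Let $Y$ be uniform on $\{-1,1\}^4$, let $X=(Y^T,0)^T\in\R^5$, and let $N=4$.
Then $\mathcal{I}_X$ is spanned by the last coordinate vector $e_5$, and $C_3N^{-\kappa}<\gamma/2$ for all small $C_3$.
For each possible sample, some unit vector $u\in\mathcal{S}_X$ is orthogonal to $X_2-X_1$, $X_3-X_1$ and $X_4-X_1$, so that $\Omega_N(\mathbf{X}u,\mathbf{Y})=0=\Omega_N(\mathbf{X}e_5,\mathbf{Y})$.
Choosing one such $u$ for each sample gives a finite subset of $\mathcal{S}_X$ that the estimator never strictly separates from $e_5$.
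\end{example}

\section{Conclusion}
\label{sec:conc}
Each term of the projected dCov estimator depends on the direction through a single absolute value.
This allows a direct comparison with linear functions, after which the dimension-free error bound for \SDR{} is a count of pairings.
Boundedness is used only at the end, to turn moments into a Gaussian tail.

\appendix

\bigskip
\noindent Appendices \ref{app:lemmas} and \ref{app:main} together form the complete proof of Theorem \ref{thm:main}. Appendix \ref{app:threshold} treats its corollary.

\section{Proofs for Section \ref{sec:meth}}
\label{app:lemmas}

\subsection{Proof of Lemma \ref{lem:kernel}}
\label{app:kernel}
\begin{proof}
Let $T_2=\sum a_{ij}d_{ij}$, $T_3=\sum a_{ij}d_{ir}$ and $T_4=\sum a_{ij}d_{rs}$, each summed over distinct indices.
Both arrays are symmetric with zero diagonal. Hence, by Definition \ref{def:dcov},
\begin{align*}
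N(N-1)(N-2)(N-3)\,\Omega_N
&=(N-1)(N-2)T_2+(2T_2+4T_3+T_4)-2(N-1)(T_2+T_3)\\
&=(N-2)(N-3)T_2-2(N-3)T_3+T_4,
\end{align*}
which is the sum of $f_{ijrs}(u)$ over distinct $i,j,r,s$.
Taking expectations of the four terms of $f_{ijrs}(u)$ gives the formula for $\mathcal{V}^2(u^TX,Y)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:replace}}
\label{app:replace}
\begin{proof}
We have $\Psi(\max(g,h))=\max(\Psi(g),\Psi(h))$ and $\Psi(\min(g,h))\le\min(\Psi(g),\Psi(h))$.
Adding these for $g=F+2\ell$ and $h=F-2\ell$ gives
\begin{equation}
\label{eq:maxmin}
\Psi(F+2|\ell|)+\Psi(F-2|\ell|)\le\Psi(F+2\ell)+\Psi(F-2\ell).
\end{equation}
Since $\sup\E\le\E\sup$ and $t_+^{2k}$ is convex and nondecreasing, $\Psi$ is convex and obeys Jensen's inequality.
Now $F+f-\E f=\frac12(F+2f)+\frac12\E(F-2f)$, so
\[
\E\,\Psi(F+f-\E f)\le\tfrac12\,\E\big[\Psi(F+2f)+\Psi(F-2f)\big].
\]
The function $f$ equals $|\ell|$ or $-|\ell|$, according to the sign of $W$. In both cases the bracket is the left side of \eqref{eq:maxmin}.
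Half the expectation of the right side of \eqref{eq:maxmin} is $\E\,\Psi(F+2\varepsilon\ell)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:sum}}
\label{app:sum}
\begin{proof}
Let $f_j,V_j,\ell_j$ be given by \eqref{eq:setting} for independent copies $(W_j,D_j)$ of $(W,D)$, and put $G=\sum_{j=1}^m(f_j-\E f)$.
For $j=1,\dots,m$ in turn, condition on all variables with index other than $j$, and apply Lemma \ref{lem:replace} with $F=\sum_{i<j}2\varepsilon_i\ell_i+\sum_{i>j}(f_i-\E f)$. This gives
\begin{align*}
\E\,\Psi(G)\le\E\,\Psi\Big(2\sum_j\varepsilon_j\ell_j\Big)
&=4^k\,\E\Big\|\sum_j\varepsilon_jV_j\Big\|^{2k}\\
&=4^k\sum_{j_1,\dots,j_{2k}}\E[\varepsilon_{j_1}\cdots\varepsilon_{j_{2k}}]\;\E\big[(V_{j_1}^TV_{j_2})\cdots(V_{j_{2k-1}}^TV_{j_{2k}})\big].
\end{align*}
By Cauchy--Schwarz and AM--GM, each term of the last sum is at most $\E\|V\|^{2k}$.
A term vanishes unless its $2k$ positions can be split into pairs carrying equal indices.
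There are $1\cdot3\cdots(2k-1)\le k^k$ pairings, again by AM--GM, and $m^k$ ways to assign indices to the pairs.
Hence $\E\,\Psi(G)\le(4km)^k\,\E\|V\|^{2k}$.
Changing $W$ to $-W$ gives the same bound for $-G$.
Finally, use $\sup_u|G(u)|^{2k}\le\Psi(G)+\Psi(-G)$ and divide by $m^{2k}$.
\end{proof}

\section{Proof of Proposition \ref{prop:moment} and Theorem \ref{thm:main}}
\label{app:main}
Write $\mu_k:=\big(\E\|X\|^{2k}\,\E\|Y\|^{2k}\big)^{1/(2k)}$.

\begin{proof}[Proof of Proposition \ref{prop:moment}]
The function $f=f_{1234}$ has the form \eqref{eq:setting} with $W=d_{12}-d_{13}-d_{24}+d_{34}$ and $D=X_1-X_2$.
The triangle inequality gives both $|W|\le2d_{23}$ and $|W|\le2d_{14}$, so
\[
\|V\|\le2\|X_1\|\big(\|Y_2\|+\|Y_3\|\big)+2\|X_2\|\big(\|Y_1\|+\|Y_4\|\big).
\]
The factors in each product are independent, so Minkowski's inequality gives $\E\|V\|^{2k}\le(8\mu_k)^{2k}$.

Let $m=\lfloor N/4\rfloor\ge N/7$. For a permutation $\pi$ of $\{1,\dots,N\}$, the function
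\[
A_\pi:=\frac1m\sum_{j=1}^m f_{\pi(4j-3)\,\pi(4j-2)\,\pi(4j-1)\,\pi(4j)}
\]
is a mean of $m$ independent copies of $f$.
By Lemma \ref{lem:kernel}, $\Omega_N(\mathbf{X}u,\mathbf{Y})$ is the average of $A_\pi(u)$ over all $\pi$.
Convexity and Lemma \ref{lem:sum} now yield
\[
\E\Delta_N^{2k}\le\frac1{N!}\sum_\pi\E\sup_u|A_\pi(u)-\E f(u)|^{2k}
\le2\Big(\frac{28k}{N}\Big)^k(8\mu_k)^{2k}=2\Big(\frac{1792\,k}{N}\Big)^k\mu_k^{2k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $k$ be the least positive integer with $2\cdot4^{-k}\le\sigma$.
Since $85^2\ge4\cdot1792$, Proposition \ref{prop:moment} and Markov's inequality show that, with probability at least $1-\sigma$,
\[
\Delta_N\le85\,\mu_k\sqrt{k/N}.
\]
If $k=1$, then $\mu_1\le b\sqrt{\E\|X\|^2}$ gives the first term of the maximum.
If $k\ge2$, then $\sigma<2^{3-2k}$ by minimality, so $\ln(1/\sigma)>(2k-3)\ln2>k/3$.
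In this case $\mu_k\le b^2$ and $85\sqrt3<150$ give the second term.
The last assertion follows by applying the result to the pair $(Y,X)$.
\end{proof}

\section{Proof of Corollary \ref{cor:threshold}}
\label{app:threshold}
\begin{proof}
For any positive $t\ge t_N$, Theorem \ref{thm:main} with $\sigma=\exp\big(-Nt^2/(C_2^2b^4)\big)$ gives $\Pr(\Delta_N\le t)\ge1-\sigma$.
By Definition \ref{def:dcov}, $\mathcal{V}^2(v^TX,Y)=0$ for $v\in\mathcal{I}_X$.
On the event $\Delta_N\le t$, the estimator is therefore at most $t$ on unit vectors of $\mathcal{I}_X$, and at least $\gamma-t$ on unit vectors of $\mathcal{S}_X$.
Take $t=\delta$ for (i) and $t=C_3N^{-\kappa}$ for (ii).
\end{proof}

\begin{thebibliography}{99}

\bibitem[Cl\'emen\c{c}on et~al.(2008)]{clemencon2008}
S.~Cl\'emen\c{c}on, G.~Lugosi and N.~Vayatis.
Ranking and empirical minimization of $U$-statistics.
\emph{Annals of Statistics}, 36:844--874, 2008.

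\bibitem[Greenfeld and Shalit(2020)]{greenfeld2020}
D.~Greenfeld and U.~Shalit.
Robust learning with the Hilbert--Schmidt independence criterion.
In \emph{International Conference on Machine Learning}, 2020. arXiv:1910.00270.

\bibitem[Hoeffding(1963)]{hoeffding1963}
W.~Hoeffding.
Probability inequalities for sums of bounded random variables.
\emph{Journal of the American Statistical Association}, 58:13--30, 1963.

\bibitem[Huo and Sz\'ekely(2016)]{huo2016}
X.~Huo and G.~J. Sz\'ekely.
Fast computing for distance covariance.
\emph{Technometrics}, 58:435--447, 2016.

\bibitem[Janson(2019)]{janson2019}
S.~Janson.
On distance covariance in metric and Hilbert spaces.
arXiv:1910.13358, 2019.

\bibitem[Ledoux and Talagrand(1991)]{ledoux1991}
M.~Ledoux and M.~Talagrand.
\emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[Lyons(2013)]{lyons2013}
R.~Lyons.
Distance covariance in metric spaces.
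\emph{Annals of Probability}, 41:3284--3305, 2013. Errata, 46:2400--2405, 2018.

\bibitem[Maurer and Pontil(2019)]{maurer2019}
A.~Maurer and M.~Pontil.
Uniform concentration and symmetrization for weak interactions.
In \emph{Conference on Learning Theory}, 2019. arXiv:1902.01911.

\bibitem[McDiarmid(1989)]{mcdiarmid1989}
C.~McDiarmid.
On the method of bounded differences.
In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem[Ni and Huo(2024)]{ni2024}
Y.~Ni and X.~Huo.
A uniform concentration inequality for kernel-based two-sample statistics.
arXiv:2405.14051, 2024.

\bibitem[Ni et~al.(2019)]{ni2019}
Y.~Ni, C.~Yu, A.~Ko and X.~Huo.
Sequential and simultaneous distance-based dimension reduction.
arXiv:1903.00037, first posted in 2019. Statement numbers refer to the version with this title.

\bibitem[Sz\'ekely and Rizzo(2009)]{szekely2009}
G.~J. Sz\'ekely and M.~L. Rizzo.
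Brownian distance covariance.
\emph{Annals of Applied Statistics}, 3:1236--1265, 2009.

\end{thebibliography}

\end{document}
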